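\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\aconv}{\mathrm{aconv}\,}
\newcommand{\Lin}{\mathrm{Lin}\,}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cdet}{{\cal C}_{\rm det}}
\newcommand{\Cran}{{\cal C}_{\rm ran}}

\begin{document}

\title{A randomized bundle variant that needs polynomially fewer\\ oracle calls than every deterministic method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that randomization can reduce the first-order oracle complexity of convex nonsmooth composite optimization by a polynomial factor. Let $Q=M_fR_0/\eps$, where $M_f$ is a Euclidean Lipschitz constant, $R_0$ bounds the distance to a solution, and $\eps$ is the tolerance. For every large $Q$, a convex composite term $h$ is constructed for which minimizing $f+h$, over all $M_f$-Lipschitz convex functions $f$, takes $\Theta(Q^2)$ oracle calls for deterministic methods. Hence, the relaxed proximal bundle method of Liang and Monteiro is an optimal deterministic method for this $h$. Nevertheless, a level bundle variant with randomly perturbed query points returns an $\eps$-solution, with zero probability of error, after $Q^{12/7}$ calls in expectation, up to logarithmic factors. The exponent $12/7$ is exact for this $h$.
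\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this paper is to decide whether random choices can speed up the minimization of a Lipschitz convex function that is given by an exact first-order oracle. The setting is the convex nonsmooth composite optimization problem
\begin{equation}\label{eq:prob}
\phi^*:=\min\{\phi(x):=f(x)+h(x):x\in\R^n\},
\end{equation}
where: i) $h$ is a known closed convex function; ii) $f$ is an unknown convex function that is $M_f$-Lipschitz in the Euclidean norm; and iii) an oracle call at $x$ returns $f(x)$ and a subgradient $f'(x)$. The cost of a method is the number of calls it makes to find an $\eps$-solution, i.e., a point $x$ with $\phi(x)-\phi^*\le\eps$.

Suppose that a solution lies within distance $R_0$ of the initial point, and put $Q:=M_fR_0/\eps$. Liang and Monteiro \cite{LM} proved that their relaxed proximal bundle (RPB) method costs ${\cal O}(Q^2+1)$ calls for a wide range of prox stepsizes. They also showed that this bound is optimal, among linear-span methods, for instance classes that contain the case $h\equiv0$. Since $h$ is known, a finer question is whether RPB is optimal for a \emph{given} $h$. Assume that no deterministic method improves on RPB for that $h$. Can a randomized one do so? For the classical feasible sets, randomization is known not to help \cite{NY,BGP}. We show that in general it changes the exponent.

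\medskip
{\bf Contributions.}
For every large $Q$, we construct a compact convex set $K$ in the ball of radius $R_0$ such that, for $h=M_f\,\dist(\cdot,K)$:
\begin{itemize}
\item[1)] every deterministic method needs $\Omega(Q^2)$ calls, which RPB matches;
\item[2)] a scheme based on a randomized level bundle (RLB) method needs only ${\cal O}(Q^{12/7}\log^{21}Q)$ calls in expectation, and never returns a wrong answer;
\item[3)] every randomized method needs $\Omega(Q^{12/7})$ calls.
\end{itemize}
The same bounds hold for minimizing $f$ over $K$ when $f$ may be queried anywhere in $\R^n$. Nothing is assumed about $f$ beyond convexity and Lipschitz continuity, and neither kind of method is restricted in memory, arithmetic or adaptivity. We know of no earlier polynomial separation between deterministic and randomized methods in this model.

The set $K$ is a neighborhood of the convex hull of a randomly embedded tree of depth $\Theta(Q^2)$. Against a deterministic method, an adversary can disclose a branch of this tree at the rate of one edge per call. On the other hand, the projection of the tree onto any fixed subspace of moderate dimension is close to that of a subtree of polynomial size. As a result, a suitably chosen point that satisfies a small batch of independent random cuts nearly satisfies most of the cuts that were not drawn. RLB turns this fact into descent by means of a serious/null test on the optimal value of its subproblem.

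\medskip
{\bf Related works.}
The comparison of deterministic and randomized methods goes back to Nemirovsky and Yudin \cite{NY}, whose bounds for the standard classes agree up to logarithmic factors. Braun, Guzm\'an and Pokutta \cite{BGP} removed these factors for boxes and $\ell_p$-balls, and Obozov and Gasnikov \cite{OG} give matching bounds for Euclidean classes in all dimensions. Papers \cite{BGMM,MG} nearly determine the complexity over $\ell_p$-balls when Lipschitz continuity is measured in another $\ell_q$-norm. They show that the shape of a known feasible set can lower the exponent, but they do not separate the two kinds of methods. Separations are known in other models, for instance for finite sums with one oracle per summand \cite{WS} and for stationary points of nonconvex Lipschitz functions \cite{JKLSZ}.

Several ingredients of RLB are borrowed. Level bundle methods come from \cite{LNN}, and their use with averaged query points from \cite{Lan}. Gaussian smoothing, and the reuse of Gaussian samples at nearby centers, were used in \cite{DBW,BJLLS,CJJLLST} to reduce the number of parallel rounds. Our number of iterations is, up to logarithms, the depth $n^{1/3}Q^{2/3}$ of \cite{BJLLS}. In those papers, however, the total number of calls is at least of order $Q^2$. The principle that noise can make a sequential learning problem as easy as a statistical one appears in \cite{HRS}, and adaptively chosen subtrees are used for entropy estimates in \cite{Lif}. Our analysis also uses the double-sample argument of \cite{VC} and covering arguments due to Maurey \cite{Pis} and Zhang \cite{Zha}. The hard functions in the lower bounds are of the types used in \cite{NY,BGP}. The new ingredients are the set $K$ and the prox function of RLB, which lets all iterations share a single budget.

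\medskip
{\bf Organization of the paper.}
Subsection~\ref{subsec:not} fixes notation. Section~\ref{sec:assume} defines the two complexity measures and recalls the bound for RPB. Section~\ref{sec:method} constructs $K$, describes RLB and states the main results. Section~\ref{sec:null} bounds the number of null iterations. Section~\ref{sec:serious} treats the serious iterations and completes the analysis of RLB. Section~\ref{sec:opt} proves the lower bounds and the separation. Section~\ref{sec:concl} lists open questions, and Appendix~\ref{sec:app} proves three technical lemmas.

\subsection{Basic definitions and notation}\label{subsec:not}

The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\Ball$, and $\|\cdot\|_q$ is the $\ell_q$-norm. The orthogonal projector onto a subspace $E$ is $P_E$. We write $\Lin A$ for the linear hull of $A$, $\aconv A:=\conv(A\cup-A)$, and $[j]:=\{1,\dots,j\}$. Logarithms are natural unless a base is shown. Three standard facts will be used.
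\begin{itemize}
\item[(F1)] For $q\in(1,2]$, the function $\omega=\|\cdot\|_q^2$ satisfies $\omega(c')\ge\omega(c)+\inner{\nabla\omega(c)}{c'-c}+(q-1)\|c'-c\|_q^2$ for all $c,c'$ \cite[Chapter 5]{Beck}.
\item[(F2)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s>0$ with probability at most $\exp(-s^2/(2L^2))$. The same holds with the median in place of the mean \cite[Chapters 5 and 10]{BLM}.
\item[(F3)] The expected operator norm of an $n\times n$ matrix of independent standard Gaussians is at most $2\sqrt n$ \cite[Section 7.3]{Ver}.
\end{itemize}

\section{Assumptions and the RPB method}\label{sec:assume}

\subsection{Assumptions}

Fix $h$, $M_f>0$ and $\eps>0$. An \emph{instance} is any pair $(f,f')$ such that:
\begin{itemize}
\item[(A1)] $f:\R^n\to\R$ is convex and $M_f$-Lipschitz;
\item[(A2)] $f'(x)\in\partial f(x)$ for every $x\in\R^n$.
\end{itemize}
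A method knows $(h,M_f,\eps)$ and may perform any computation between oracle calls. As usual, the instance is fixed before a randomized method draws its random numbers.

Let $\Cdet(h)$ be the smallest worst-case number of calls of a deterministic method that returns an $\eps$-solution on every instance. Let $\Cran(h)$ be the infimum of the worst-case expected number of calls over randomized methods that return an $\eps$-solution with probability one on every instance.

The composite terms considered below have the form
\begin{equation}\label{eq:h}
h=M_f\,\dist(\cdot,K),\qquad K\text{ compact and convex},\qquad 0\in K\subset R_0\Ball.
\end{equation}
If $\Pi x$ is the point of $K$ nearest to $x$, then (A1) gives
\begin{equation}\label{eq:proj}
\phi(\Pi x)=f(\Pi x)\le f(x)+M_f\|x-\Pi x\|=\phi(x).
\end{equation}
Hence $\phi$ attains its minimum in $K$, and $\phi^*=\min_Kf$.

\subsection{Review of the RPB method}

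Each RPB iteration minimizes the sum of a cutting-plane model of $f$, the term $h$, and a quadratic prox term with stepsize $\lambda$, and then calls the oracle at the minimizer. For $h$ as in \eqref{eq:h} and initial point $0$, Theorem 3.1(c) of \cite{LM} shows that an $\eps$-solution is found within
\[
{\cal O}\left(\left(1+\frac{\lambda M_f^2}{\eps}\right)\left(1+\frac{R_0^2}{\lambda\eps}\right)\right)
\]
iterations. When $Q\ge1$, every $\lambda\in[\eps/M_f^2,R_0^2/\eps]$ therefore yields
\begin{equation}\label{eq:rpb}
\Cdet(h)={\cal O}(Q^2).
\end{equation}

\section{The RLB method and main results}\label{sec:method}

This section has three parts: the construction of $K$, the description of RLB, and the statements of the main results. Everything is governed by one integer $t$, through
\begin{equation}\label{eq:par1}
N=t^7,\qquad n=t^8,\qquad \Lambda=\lceil\log^2t\rceil,\qquad \kappa=\frac{\Lambda^2}{t},\qquad \rho=\Lambda\sqrt{\kappa N}=\Lambda^2t^3 .
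\end{equation}
We always assume that $t$ exceeds a sufficiently large universal constant. In particular, the inequalities $C\log t\le\Lambda$, $\Lambda^C\le t$ and $t^C\le e^{\Lambda/C}$ are used without comment for fixed universal constants $C$.

\subsection{The composite term}

Consider the rooted tree of depth $N$ in which every node of depth less than $N$ has $n$ children. Let $V$ be its node set, $o$ its root and $|v|$ the depth of $v$. Write $u\preceq v$ if $u$ lies on the path from $o$ to $v$. Such a pair $(u,v)$ is a \emph{segment}, and segments are \emph{disjoint} if their paths share no edge. Given points $p_v\in\R^n$, $v\in V$, and a subspace $E$, a segment $(u,v)$ is \emph{$E$-light} if
\[
\|P_E(p_v-p_u)\|^2\le\kappa\,(|v|-|u|),
\]
and \emph{$E$-heavy} otherwise. The next two lemmas are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:tree}
There are points $p_v\in\R^n$, $v\in V$, with $p_o=0$ such that:
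\begin{itemize}
\item[a)] $0.9\sqrt{|v|-|u|}\le\|p_v-p_u\|\le1.1\sqrt{|v|-|u|}$ for every segment $(u,v)$;
\item[b)] if $\dim E\le2N$, then every family of pairwise disjoint $E$-heavy segments has fewer than $n$ members.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:tri}
Let $1\le k\le2N$, let $E_0\subset\dots\subset E_{k-1}$ be subspaces, and let $v_0\preceq\dots\preceq v_k$ be nodes such that $(v_i,v_{i'})$ is $E_i$-light whenever $i<i'$. Then
\[
\Big\|\sum_{i=1}^kP_{E_{i-1}}(p_{v_i}-p_{v_{i-1}})\Big\|\le\Lambda\sqrt{\kappa\,(|v_k|-|v_0|)}\le\rho .
\]
\end{lemma}

Fix points as in Lemma~\ref{lem:tree} and define
\begin{equation}\label{eq:K}
K:=\conv\{p_v:v\in V\}+\rho\Ball .
\end{equation}
By Lemma~\ref{lem:tree}(a) and \eqref{eq:par1}, we have $\rho\Ball\subset K\subset2\sqrt N\,\Ball$.

A \emph{subtree} is a nonempty set $T\subset V$ that contains the ancestors of each of its nodes. For $v\in V$, let $v^T$ be the deepest node $u\in T$ with $u\preceq v$. We call $T$ \emph{$E$-closed} if $(v^T,v)$ is $E$-light for every $v\in V$. The $E$-closed subtree $\mathrm{cl}(T,E)\supset T$ is obtained as follows: as long as some segment $(v^T,v)$ is $E$-heavy, take the first such $v$ in a fixed ordering of $V$ and add the nodes of that segment to $T$.

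Suppose that $T$ arises from $\{o\}$ by successive closures with respect to increasing subspaces of dimension at most $2N$. All segments added along the way are pairwise disjoint and heavy for the last subspace. Lemma~\ref{lem:tree}(b) then gives
\begin{equation}\label{eq:size}
|T|\le1+(n-1)N\le nN .
\end{equation}

\subsection{The RLB method}

RLB is applied to a convex $1$-Lipschitz function $\phi:\R^n\to\R$ with a subgradient oracle $\phi'$. Given a level $\gamma$, it tries either to prove that $\phi^*>\gamma$ or to find a point whose value is not much larger than $\gamma$. Its parameters are
\begin{equation}\label{eq:par2}
\begin{gathered}
\eta=\frac1{32},\qquad \sigma=\frac{\eta}{\sqrt n},\qquad \theta=\frac{\sigma}{\Lambda^2t},\qquad \delta=t^2,\\
B=\Lambda^6t,\qquad \bar k=\frac\Lambda\theta=32\Lambda^3t^5,\qquad q=1+\frac1{\log(nN)}.
\end{gathered}
\end{equation}
After $j$ batches of oracle calls, RLB holds a bundle $C_j$ of query points, the subspace $E_j=\Lin\{\phi'(x):x\in C_j\}$, and an $E_j$-closed subtree $T_j$. We abbreviate $P_j:=P_{E_j}$ and $v^j:=v^{T_j}$. The cuts and the cutting-plane model are
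\[
\ell(z;x):=\phi(x)+\inner{\phi'(x)}{z-x},\qquad \phi_j(z):=\max\{\ell(z;x):x\in C_j\}.
\]
Note that $\phi_j\le\phi$, and that $\phi_j(z)$ depends only on $P_jz$.

The variables of the subproblem are a probability vector $\nu$ on $V$ and a vector $w\in E_j$. For $i\ge1$, $v\in V$ and $\nu\in\R^V$, put
\begin{equation}\label{eq:d}
d_i(v):=(\Id-P_{i-1})(p_{v^i}-p_{v^{i-1}}),\qquad d_i(\nu):=\sum_{v\in V}\nu(v)d_i(v).
\end{equation}
A \emph{block} is a set $I=\{a+1,\dots,b\}$ of positive integers whose length $b-a$ is a power of two (possibly $1$) that divides $a$. For such a block, let $c_I(\nu)\in\R^{T_b}$ have the entries
\begin{equation}\label{eq:c}
c_I(\nu)(u):=\sqrt{|u|-|u^a|}\sum_{v:\,v^b=u}\nu(v),\qquad u\in T_b.
\end{equation}
Both $d_i$ and $c_I$ are linear in $\nu$. The $j$-th subproblem is the convex program
\begin{equation}\label{eq:sub}
m_j:=\min_{\nu,\,w}\Big\{\sum_{\text{blocks }I\subset[j]}\|c_I(\nu)\|_q^2+\frac N{\rho^2}\|w\|^2\ :\ \phi_j\Big(\sum_{i=1}^jd_i(\nu)+w\Big)\le\gamma\Big\},
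\end{equation}
with $m_j=+\infty$ if it is infeasible. Otherwise the minimum is attained.

\medskip
\noindent\rule{\textwidth}{1pt}

\noindent RLB$(\gamma)$

\noindent\rule[0.5ex]{\textwidth}{1pt}
\begin{itemize}
\item[0.] Set $C_0=\emptyset$, $E_0=\{0\}$, $T_0=\{o\}$, $\hat x_0=z_0=0$, $m_0=0$, $j=1$ and $k=0$.
\item[1.] Set $y_j=(1-\theta)\hat x_k+\theta z_{j-1}$. Draw new independent standard Gaussian vectors $\xi_1,\dots,\xi_B$, call the oracle at the points $y_j+\sigma\xi_i$, and add these points to $C_{j-1}$ to obtain $C_j$. Set $T_j=\mathrm{cl}(T_{j-1},E_j)$.
\item[2.] Solve \eqref{eq:sub}. If $m_j>\Lambda N$, {\bf stop} and report that $\phi^*>\gamma$. Otherwise, let $(\nu_j,w_j)$ be a minimizer and set $z_j=\sum_{i\le j}d_i(\nu_j)+w_j$.
\item[3.] {\bf If} $m_j-m_{j-1}\le\delta$,
\begin{itemize}
\item[3.a)] {\bf then} the iteration is serious: set $\hat x_{k+1}=(1-\theta)\hat x_k+\theta z_j$ and $k\leftarrow k+1$; if $k=\bar k$, {\bf stop} and return $\hat x_k$;
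\item[3.b)] {\bf else} the iteration is null, and $k$ and $\hat x_k$ are kept.
\end{itemize}
\item[4.] Increase $j$ by one and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\textwidth}{1pt}

Three comments on RLB are in order. First, the initial values agree with \eqref{eq:sub} for $j=0$, which has no cuts and is solved by $w_0=0$ and any $\nu_0$. Second, the point $z_j$ does not depend on the choice of the minimizer. Indeed, the objective is strictly convex in the vectors $c_I(\nu)$ and $w$, and these determine $z_j$ by Lemma~\ref{lem:atoms} below. Third, the cuts are exact and are never averaged. Randomness enters only through the location of the query points.

\subsection{Complexity bounds}

The first result describes one run of RLB. It is proved in Sections~\ref{sec:null} and~\ref{sec:serious}.

\begin{theorem}\label{thm:rlb}
Let $\phi:\R^n\to\R$ be convex and $1$-Lipschitz, assume that it attains its minimum $\phi^*$ in the set \eqref{eq:K}, and let $\gamma\ge\phi(0)-2\sqrt N$. Then:
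\begin{itemize}
\item[a)] RLB$(\gamma)$ stops within $J:=\Lambda^4t^5$ iterations, and hence makes at most $\Lambda^{10}t^6$ oracle calls;
\item[b)] if it stops in step 2, then $\phi^*>\gamma$;
\item[c)] with probability at least $1/2$, it either stops in step 2 or returns a point $x$ with $\phi(x)\le\gamma+1/8$.
\end{itemize}
\end{theorem}

The second result, proved in Section~\ref{sec:opt}, is the separation.

\begin{theorem}\label{thm:main}
There are universal constants $c,C,Q_0>0$ with the following property. If $M_f,R_0,\eps>0$ and $Q=M_fR_0/\eps\ge Q_0$, then there is a function $h$ of the form \eqref{eq:h}, in dimension $n\le Q^{16/7}$, such that
\[
cQ^2\le\Cdet(h)\le CQ^2,\qquad cQ^{12/7}\le\Cran(h)\le CQ^{12/7}\log^{21}Q .
\]
The same bounds hold when $h$ is replaced by the indicator function of $K$.
\end{theorem}

In particular, $\Cdet(h)=\Cran(h)^{7/6-o(1)}$ as $Q\to\infty$. Theorem~\ref{thm:main} concerns oracle calls only. The set $K$ has a description of exponential size, the constant $Q_0$ given by the proof is very large, and RLB is not proposed as a practical method.

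\section{Analysis of null iterations}\label{sec:null}

This section shows that $m_j$ stays bounded when $\gamma\ge\phi^*$, and that the increments of $m_j$ control the movement of $z_j$. Here and in Section~\ref{sec:serious}, the hypotheses of Theorem~\ref{thm:rlb} are in force and $j\le J$. Since
\begin{equation}\label{eq:dim}
(J+1)B\le2\Lambda^{10}t^6\le2N,
\end{equation}
the bound \eqref{eq:size} applies to $T_j$. By H\"older's inequality and the choice of $q$, every vector $c$ with at most $nN$ entries satisfies
\begin{equation}\label{eq:holder}
\|c\|_q\le\|c\|_1\le3\|c\|_q .
\end{equation}
We will also use the following observation. If $v^i\preceq u\preceq v$, then $u^i=v^i$, and since $T_i$ is $E_i$-closed,
\begin{equation}\label{eq:light}
\text{the segment $(v^i,u)$ is $E_i$-light.}
\end{equation}

The first lemma interprets $c_I(\nu)$ as a vector of coefficients.

\begin{lemma}\label{lem:atoms}
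For every block $I=\{a+1,\dots,b\}\subset[j]$, there are vectors $e_{I,u}\in\Ball$, $u\in T_b$, determined by the first $b$ batches, such that
\[
\sum_{i\in I}d_i(\nu)=2\sum_{u\in T_b}c_I(\nu)(u)\,e_{I,u}\qquad\forall\nu\in\R^V.
\]
\end{lemma}

\begin{proof}
If $v^b=u$, then $v^i=u^i$ for all $i\le b$, and hence
\[
\sum_{i\in I}d_i(v)=\sum_{i\in I}d_i(u)=(p_u-p_{u^a})-\sum_{i\in I}P_{i-1}(p_{u^i}-p_{u^{i-1}}).
\]
By \eqref{eq:light}, Lemma~\ref{lem:tri} applies to the nodes $u^a\preceq\dots\preceq u^b$. Together with Lemma~\ref{lem:tree}(a), it bounds the norm of the above vector by $(1.1+\Lambda\sqrt\kappa)\sqrt{|u|-|u^a|}\le2\sqrt{|u|-|u^a|}$. Write this vector as $2\sqrt{|u|-|u^a|}\,e_{I,u}$ with $e_{I,u}\in\Ball$, multiply by $\nu(v)$, and sum over $v$.
\end{proof}

The next lemma justifies the stopping test in step 2.

\begin{lemma}\label{lem:value}
If $\phi^*\le\gamma$, then $m_j\le\Lambda N$.
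\end{lemma}

\begin{proof}
Write a minimizer in $K$ as $x^*=\sum_v\nu(v)p_v+w'$, where $\nu$ is a probability vector and $\|w'\|\le\rho$. Put $w:=P_j(x^*-\sum_{i\le j}d_i(\nu))$. The points $\sum_{i\le j}d_i(\nu)+w$ and $x^*$ have the same projection onto $E_j$, and $\phi_j(x^*)\le\gamma$. Thus $(\nu,w)$ is feasible for \eqref{eq:sub}.

For every node $v$, we have $v^0=o$ and therefore
\[
P_j\Big(p_v-\sum_{i\le j}d_i(v)\Big)=\sum_{i=1}^jP_{i-1}(p_{v^i}-p_{v^{i-1}})+P_j(p_v-p_{v^j}).
\]
By \eqref{eq:light} and Lemma~\ref{lem:tri}, applied to $v^0\preceq\dots\preceq v^j\preceq v$, this vector has norm at most $\rho$. Hence $\|w\|\le2\rho$. For a block $I=\{a+1,\dots,b\}$, relation \eqref{eq:holder} and Jensen's inequality give
\[
\|c_I(\nu)\|_q^2\le\Big(\sum_v\nu(v)\sqrt{|v^b|-|v^a|}\Big)^2\le\sum_v\nu(v)\big(|v^b|-|v^a|\big).
\]
Blocks of equal length are disjoint, so their total contribution is at most $N$. There are at most $1+\log_2J$ lengths. Thus $m_j\le(1+\log_2J)N+4N\le\Lambda N$.
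\end{proof}

Let $A_j\subset\Ball$ consist of $0$ and all the vectors $e_{I,u}$ with $I\subset[j]$. This set is determined by the first $j$ batches, and $|A_j|\le1+2JnN$.

\begin{lemma}\label{lem:move}
Suppose that iteration $j$ does not stop in step 2, and let $\Delta:=m_j-m_{j-1}$. Then $\Delta\ge0$ and
\[
z_j-z_{j-1}=z'+d_j(\nu_j)+(w_j-w_{j-1}),
\]
where:
\begin{itemize}
\item[a)] $z'\in\frac12\Lambda\sqrt\Delta\;\aconv A_{j-1}$;
\item[b)] $\sum_v\nu_j(v)\sqrt{|v^j|-|v^{j-1}|}\le3\sqrt\Delta$;
\item[c)] $\|w_j-w_{j-1}\|\le\Lambda^2\sqrt{\Delta/t}$.
\end{itemize}
As a consequence, $\|z_j-z_{j-1}\|\le\Lambda\sqrt\Delta$.
\end{lemma}

\begin{proof}
The point $\sum_{i<j}d_i(\nu_j)+P_{j-1}w_j$ differs from $z_j$ by a vector orthogonal to $E_{j-1}$. Since $z_j$ satisfies all earlier cuts, the pair $(\nu_j,P_{j-1}w_j)$ is feasible for subproblem $j-1$. Let $m'$ be its objective value in that subproblem. The optimality of $(\nu_{j-1},w_{j-1})$ and (F1) imply that
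\[
m'\ge m_{j-1}+(q-1)\sum_{I\subset[j-1]}\|c_I(\nu_j-\nu_{j-1})\|_q^2+\frac N{\rho^2}\|P_{j-1}w_j-w_{j-1}\|^2 .
\]
Since $\{j\}$ is a block, we also have
\[
m_j\ge m'+\|c_{\{j\}}(\nu_j)\|_q^2+\frac N{\rho^2}\|w_j-P_{j-1}w_j\|^2 .
\]
Adding these inequalities and using $w_{j-1}\in E_{j-1}$, we obtain
\begin{equation}\label{eq:Delta}
\Delta\ge(q-1)\sum_{I\subset[j-1]}\|c_I(\nu_j-\nu_{j-1})\|_q^2+\|c_{\{j\}}(\nu_j)\|_q^2+\frac N{\rho^2}\|w_j-w_{j-1}\|^2 .
\end{equation}
The left-hand side of b) equals $\|c_{\{j\}}(\nu_j)\|_1$, so b) follows from \eqref{eq:Delta} and \eqref{eq:holder}. Statement c) follows from \eqref{eq:Delta} and $\rho^2/N=\Lambda^4/t$.

The remaining part of $z_j-z_{j-1}$ is $z'=\sum_{i<j}d_i(\nu_j-\nu_{j-1})$. The binary expansion of $j-1$ partitions $[j-1]$ into a family ${\cal P}$ of at most $1+\log_2J$ blocks. By \eqref{eq:holder}, the Cauchy--Schwarz inequality and \eqref{eq:Delta},
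\[
\sum_{I\in{\cal P}}\|c_I(\nu_j-\nu_{j-1})\|_1\le3\sqrt{\frac{|{\cal P}|\,\Delta}{q-1}}\le\frac{\Lambda\sqrt\Delta}4 ,
\]
because $|{\cal P}|$ and $1/(q-1)$ are both ${\cal O}(\log t)$. Lemma~\ref{lem:atoms} now gives a). Finally, a), b), c) and Lemma~\ref{lem:tree}(a) yield
\[
\|z_j-z_{j-1}\|\le\big(\Lambda/2+3.3+\Lambda^2/\sqrt t\,\big)\sqrt\Delta\le\Lambda\sqrt\Delta.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:null}
RLB$(\gamma)$ performs at most $\Lambda t^5$ null iterations and stops within $J$ iterations.
\end{proposition}

\begin{proof}
Consider the iterations $j\le J$ that reach step 3. Along them, $m_j$ is nondecreasing by Lemma~\ref{lem:move} and lies in $[0,\Lambda N]$. Each null iteration raises it by more than $\delta$, so at most $\Lambda N/\delta=\Lambda t^5$ of them are null. At most $\bar k$ of them are serious. Since $\Lambda t^5+\bar k+1\le J$, the method stops within $J$ iterations.
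\end{proof}

\section{Proof of Theorem~\ref{thm:rlb}}\label{sec:serious}

This section shows that serious iterations make progress on the smoothed function
\[
F(x):=\E\,\phi(x+\sigma\xi),
\]
where $\xi$ is a standard Gaussian vector in $\R^n$. By convexity and Lipschitz continuity, $\phi\le F\le\phi+\eta$. Below, $\Pr_\xi$ denotes probability with respect to a fresh $\xi$, with everything else fixed.

We begin with a covering estimate, proved in Appendix~\ref{sec:app}. What matters is that the radius $r$ enters the exponents linearly, and not quadratically.

\begin{lemma}\label{lem:cover}
Let $g_1,\dots,g_m\in\Ball$, let $A\subset\Ball$ be finite and nonempty, and let $r,r',s>0$. There is a set ${\cal N}\subset\R^m$ with
\[
|{\cal N}|\le(2|A|)^{\lceil r/s\rceil}\,(2m+1)^{8r/s+8(r'/s)^2}
\]
such that, for every $z\in r\,\aconv A+r'\Ball$, the vector $(\inner{g_i}z)_{i\le m}$ is within $s/2$ of an element of ${\cal N}$ in the maximum norm.
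\end{lemma}

The following lemma is the key step. It says that, in a serious iteration, $z_j$ nearly satisfies most of the cuts that could have been drawn.

\begin{lemma}\label{lem:gen}
Fix $s\in[\eta,\Lambda^3t]$ and condition on the history before iteration $j$. The probability that iteration $j$ is serious and
\begin{equation}\label{eq:bad}
\Pr\nolimits_\xi\big[\ell(z_j;y_j+\sigma\xi)>\gamma+s\big]>\frac1{\Lambda s}
\end{equation}
is at most $2^{1-\Lambda^2/4}$.
\end{lemma}

\begin{proof}
Put $H:=B/(\Lambda s)=\Lambda^5t/s$, so that $H\ge\Lambda^2$. Extend the batch to $2B$ independent vectors $\xi_1,\dots,\xi_{2B}$, of which RLB uses only the first $B$. Let $\ell_i:=\ell(\cdot\,;y_j+\sigma\xi_i)$, and let $g_i\in\Ball$ be its slope. Let ${\cal E}$ be the event in the statement. Let ${\cal E}'$ be the event that iteration $j$ is serious and $\ell_i(z_j)>\gamma+s$ for at least $H/2$ indices $i>B$. For a first half in ${\cal E}$, the number of such indices is binomial with mean at least $H\ge8$. Chebyshev's inequality thus gives $\Pr({\cal E})\le2\Pr({\cal E}')$.

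Exchanging $\xi_i$ with $\xi_{B+i}$ with probability $1/2$, independently for each $i\le B$, preserves the joint distribution. We may therefore fix the $2B$ vectors and bound the probability of ${\cal E}'$ over the $2^B$ ways of selecting a batch with one vector from each pair.

\emph{A common net for all selections.} Define
\[
E':=E_{j-1}+\Lin\{g_1,\dots,g_{2B}\},\qquad T':=\mathrm{cl}(T_{j-1},E').
\]
These objects do not depend on the selection, and $|T'|\le nN$ by \eqref{eq:size} and \eqref{eq:dim}. For $u\in T'$, Lemma~\ref{lem:tree}(a) allows us to write
\[
(\Id-P_{j-1})(p_u-p_{u^{j-1}})=2\sqrt{|u|-|u^{j-1}|}\;e_u,\qquad e_u\in\Ball.
\]
Let $A':=A_{j-1}\cup\{e_u:u\in T'\}$.

Consider a selection for which iteration $j$ is serious, and let $T_j,\nu_j,w_j,z_j$ be the objects it produces. For $v\in V$, put $u:=(v^j)^{T'}$. As $T_{j-1}\subset T'$, we have $v^{j-1}\preceq u\preceq v^j$ and $u^{j-1}=v^{j-1}$. Hence
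\[
d_j(v)=2\sqrt{|u|-|v^{j-1}|}\;e_u+(\Id-P_{j-1})(p_{v^j}-p_u).
\]
The segment $(u,v^j)$ is $E'$-light because $T'$ is $E'$-closed. Moreover, $P_{E'}$ commutes with $P_{j-1}$. So the projection of the last term onto $E'$ has norm at most $\sqrt{\kappa(|v^j|-|u|)}$. Both $|u|-|v^{j-1}|$ and $|v^j|-|u|$ are at most $|v^j|-|v^{j-1}|$. Averaging with respect to $\nu_j$ and using Lemma~\ref{lem:move} with $\sqrt\Delta\le t$, we get $z_j-z_{j-1}=\alpha+\beta$, where
\[
\alpha\in(\Lambda t/2+6t)\,\aconv A'\subset\Lambda t\,\aconv A',\qquad
\|P_{E'}\beta\|\le3t\sqrt\kappa+\Lambda^2\sqrt t\le2\Lambda^2\sqrt t .
\]
Since $g_i\in E'$, it follows that $\ell_i(z_j)=\ell_i(z_{j-1})+\inner{g_i}{\alpha+P_{E'}\beta}$ for all $i\le2B$.

Apply Lemma~\ref{lem:cover} with $m=2B$, $A=A'$, $r=\Lambda t$ and $r'=2\Lambda^2\sqrt t$, and translate the resulting net by $(\ell_i(z_{j-1}))_{i\le2B}$. This gives a set ${\cal N}$, independent of the selection, that approximates $(\ell_i(z_j))_{i\le2B}$ within $s/2$ for every serious selection. Since $\eta\le s\le\Lambda^3t$,
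\[
\log_2|{\cal N}|={\cal O}(\log t)\Big(1+\frac{\Lambda t}s+\frac{\Lambda^4t}{s^2}\Big)={\cal O}\Big(\frac{\Lambda^4t\log t}s\Big),
\]
and hence $\log_2|{\cal N}|\le H/4$.

\emph{The union bound.} If ${\cal E}'$ occurs, then $\ell_i(z_j)\le\gamma$ for all selected indices, while $\ell_i(z_j)>\gamma+s$ for at least $H/2$ others. Hence some element of ${\cal N}$ has at least $H/2$ entries larger than $\gamma+s/2$, and none of its entries larger than $\gamma+s/2$ is selected. For a fixed element of ${\cal N}$, this has probability at most $2^{-H/2}$. Therefore
\[
\Pr({\cal E})\le2\cdot2^{H/4}\cdot2^{-H/2}\le2^{1-\Lambda^2/4}.\qedhere
\]
\end{proof}

Call a serious iteration \emph{good} if \eqref{eq:bad} fails for every $s\in\{\eta,2\eta,4\eta,\dots\}$ with $s\le\Lambda^3t$.

\begin{lemma}\label{lem:descent}
If a good serious iteration $j$ replaces $x=\hat x_k$ by $x^+=\hat x_{k+1}$, then
\[
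F(x^+)-\gamma\le(1-\theta)(F(x)-\gamma)+3\theta\eta .
\]
\end{lemma}

\begin{proof}
By monotonicity in $s$, the left-hand side of \eqref{eq:bad} is at most $2/(\Lambda s)$ for every $s\in[\eta,\Lambda^3t]$. We first transfer this bound from $y_j$ to $x^+$. We have $x^+=y_j+\sigma a$ with $a=\theta(z_j-z_{j-1})/\sigma$, and Lemma~\ref{lem:move} gives $\|a\|\le\theta\Lambda t/\sigma=1/\Lambda$. The logarithm of the density of $\xi+a$ relative to that of $\xi$, evaluated at $\xi+a$, is $\inner a\xi+\|a\|^2/2$. It exceeds $1$ with probability at most $e^{-\Lambda^2/8}$. Hence
\[
\Pr[\xi+a\in S]\le3\Pr[\xi\in S]+e^{-\Lambda^2/8}
\]
for every measurable set $S$. With $W(\xi):=\ell(z_j;x^+ +\sigma\xi)-\gamma$, this yields
\begin{equation}\label{eq:tail}
\Pr\nolimits_\xi[W>s]\le\frac6{\Lambda s}+e^{-\Lambda^2/8}\le\frac7{\Lambda s}\qquad\forall s\in[\eta,\Lambda^3t].
\end{equation}

Next, $x^+ +\sigma\xi=(1-\theta)(x+\sigma\xi)+\theta(z_j+\sigma\xi)$. The cut at $x^+ +\sigma\xi$ is affine and $1$-Lipschitz, lies below $\phi$, and is exact at that point. Thus
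\[
Y(\xi):=\frac{\phi(x^+ +\sigma\xi)-(1-\theta)\phi(x+\sigma\xi)}\theta-\gamma-\sigma\|\xi\|\le W(\xi).
\]
The function $Y$ is Lipschitz with constant $2\sigma/\theta=2\Lambda^2t$, and its median is at most $\eta$ by \eqref{eq:tail}. Using \eqref{eq:tail} for $s\le\Lambda^3t$ and (F2) for larger $s$, we obtain
\[
\E Y\le\eta+\int_\eta^{\Lambda^3t}\frac{7\,ds}{\Lambda s}+\int_{\Lambda^3t/2}^\infty e^{-s^2/(8\Lambda^4t^2)}ds
\le\eta+\frac7\Lambda\log\frac{\Lambda^3t}\eta+8\Lambda t\,e^{-\Lambda^2/32}\le2\eta .
\]
The conclusion now follows from the definition of $Y$ and $\sigma\E\|\xi\|\le\eta$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:rlb}.}
Statements a) and b) follow from Proposition~\ref{prop:null} and Lemma~\ref{lem:value}. The definition of a good iteration involves at most $\Lambda$ values of $s$. By Lemma~\ref{lem:gen}, all serious iterations are therefore good with probability at least $1-J\Lambda2^{1-\Lambda^2/4}\ge1/2$. Suppose that this happens and that RLB returns $\hat x_{\bar k}$. Since $F(0)-\gamma\le2\sqrt N+\eta$ and $(1-\theta)^{\bar k}\le e^{-\Lambda}$, Lemma~\ref{lem:descent} gives
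\[
\phi(\hat x_{\bar k})-\gamma\le F(\hat x_{\bar k})-\gamma\le e^{-\Lambda}(2\sqrt N+\eta)+3\eta\le4\eta=\frac18 .
\]
This proves c). \qed

\section{Optimal complexity results}\label{sec:opt}

This section proves the two lower bounds and then Theorem~\ref{thm:main}. The three propositions below use the normalization
\begin{equation}\label{eq:norm}
M_f=\tfrac12,\qquad\eps=\tfrac14,\qquad h=\tfrac12\,\dist(\cdot,K),
\end{equation}
with $K$ as in \eqref{eq:K}.

\subsection{Lower complexity bounds}

\begin{proposition}\label{prop:det}
For every deterministic method that makes fewer than $N$ oracle calls, there is an instance on which its output $x$ satisfies $\phi(x)-\phi^*\ge0.35$. Hence $\Cdet(h)\ge t^7$.
\end{proposition}

\begin{proof}
By treating the output as a query and repeating it if necessary, we may assume that the method queries $x_1,\dots,x_N$ and outputs $x_N$. We construct nodes $v_0=o,v_1,\dots,v_N$ and unit vectors $g_1,\dots,g_N$ one at a time. When $x_i$ is queried, let
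\[
E_{i-1}:=\Lin\{x_1,\dots,x_i,g_1,\dots,g_{i-1}\},
\]
which has dimension at most $2N$. Segments that leave $v_{i-1}$ through different children are disjoint. By Lemma~\ref{lem:tree}(b), one of the $n$ children, which we call $v_i$, is such that $(v_{i-1},v)$ is $E_{i-1}$-light for all $v\succeq v_i$. Put
\[
b_i:=(\Id-P_{E_{i-1}})(p_{v_i}-p_{v_{i-1}}),\qquad g_i:=b_i/\|b_i\|,
\]
and note that $\|b_i\|^2\ge0.81-\kappa\ge0.64$. Answer the query with the value of
\[
f_i(x):=\frac12\max_{1\le l\le i}\Big(-\inner{g_l}x-\frac l{10N}\Big)
\]
and the gradient of its first maximizing piece.

Let $f:=f_N$, with $f'$ given by the same rule. For $l\ge i$ we have $\inner{g_l}{x_i}=0$, so every piece with $l>i$ is strictly below piece $i$ at $x_i$. Thus $f=f_i$ near $x_i$, and all answers are those of the instance $(f,f')$. Moreover, $\phi(x_N)\ge f(x_N)\ge-0.05$.

Finally, let $\bar x:=\sum_ib_i=p_{v_N}-\sum_iP_{E_{i-1}}(p_{v_i}-p_{v_{i-1}})$. By Lemma~\ref{lem:tri}, $\|\bar x-p_{v_N}\|\le\rho$, and so $\bar x\in K$. The vectors $g_i$ are orthonormal, which gives $\inner{g_i}{\bar x}=\|b_i\|\ge0.8$. Therefore $\phi^*\le f(\bar x)\le-0.4$.
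\end{proof}

The next bound uses only the inclusion $\rho\Ball\subset K$. Its proof is the string-guessing argument of \cite{BGP}.

\begin{proposition}\label{prop:ran}
A randomized method that finds an $\eps$-solution with probability at least $2/3$ on every instance makes at least $t^6/3-1$ calls in expectation on some instance.
\end{proposition}

\begin{proof}
Let $k=t^6$, draw independent uniform signs $s_1,\dots,s_k$, and put
\[
f(x):=\tfrac12\max\{-1,s_1x^{(1)},\dots,s_kx^{(k)}\},
\]
where $x^{(i)}$ is the $i$-th coordinate. The point $-(s_1,\dots,s_k,0,\dots,0)$ lies in $\rho\Ball$, so $\phi^*=-1/2$. Hence an $\eps$-solution has $s_ix^{(i)}<0$ for all $i\le k$.

At a query $x$, the oracle reads the signs in order of decreasing $|x^{(i)}|$, with ties broken by index, and stops at the first $i$ with $s_ix^{(i)}\ge0$. That piece is maximal, and the oracle returns its value and gradient. If there is no such $i$, all signs have been read, and the oracle uses the first maximal piece. Unread signs remain independent and uniform, and each newly read sign ends the scan with probability at least $1/2$. So a query reads at most two new signs in conditional expectation. Treat the output as one more query. Success then implies that all $k$ signs have been read, and hence $2k/3\le2(\E[\text{calls}]+1)$.
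\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to turn RLB into a complete method and to rescale.

\begin{proposition}\label{prop:upper}
Under \eqref{eq:norm}, $\Cran(h)={\cal O}(t^6\log^{21}t)$.
\end{proposition}

\begin{proof}
The function $\phi=f+h$ is convex and $1$-Lipschitz, and it attains its minimum in $K$ by \eqref{eq:proj}. One oracle call for $f$ provides one for $\phi$. We maintain a lower bound $L\le\phi^*$ and a point of known value $U$. Initially the point is $0$, $U=\phi(0)$ and $L=U-2\sqrt N$. While $U-L>1/4$, run RLB$(\gamma)$ with $\gamma=L+(U-L)/4$. If it stops in step 2, set $L=\gamma$. Otherwise, evaluate $\phi$ at the returned point and keep that point if it improves $U$.

By Theorem~\ref{thm:rlb}(b), $L$ is always a valid lower bound, so the final point is an $\eps$-solution. Call a run successful if the event in Theorem~\ref{thm:rlb}(c) occurs. Since $1/8<(U-L)/2$, a successful run multiplies $U-L$ by at most $3/4$, and no run increases it. Thus ${\cal O}(\log t)$ successful runs suffice. Given the past, each run is successful with probability at least $1/2$, so the expected number of runs is ${\cal O}(\log t)$. Each run costs at most $\Lambda^{10}t^6+1$ calls.
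\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Substituting $x=(2\eps/M_f)x'$ and dividing function values by $4\eps$ turns $(M_f,\eps,R_0)$ into $(1/2,1/4,Q/2)$ without changing either complexity. Let $t=\lfloor(Q/4)^{2/7}\rfloor$. Then $2\sqrt N\le Q/2$, so the function $h$ in \eqref{eq:norm} has the form \eqref{eq:h}. Also, $t^7=\Theta(Q^2)$, $t^6=\Theta(Q^{12/7})$ and $n=t^8\le Q^{16/7}$. The four bounds now follow from \eqref{eq:rpb} and Propositions~\ref{prop:det}--\ref{prop:upper}.

If $h$ is replaced by the indicator function of $K$, the optimal value does not change. Every $\eps$-solution of the new problem is one of the old problem. Conversely, by \eqref{eq:proj}, the projection onto $K$ of an $\eps$-solution of the old problem is one of the new problem. Hence both complexities are unchanged. \qed

\medskip
The separation also holds in the strongly convex setting of \cite{LM}. To see this, add $\mu\|\cdot\|^2/2$ with $\mu=1/(50N)$ to the function $h$ in \eqref{eq:norm}, and take $\eps=0.3$, so that $M_f^2/(\mu\eps)=\Theta(N)$. The added term is nonnegative, and it is at most $0.04$ on $K$. The instance of Proposition~\ref{prop:det} thus still forces an error of at least $0.31$, while the projection onto $K$ of the output of Proposition~\ref{prop:upper} has error at most $0.29$. So deterministic methods need $\Omega(M_f^2/(\mu\eps))$ calls, whereas $(M_f^2/(\mu\eps))^{6/7}$ calls, up to logarithmic factors, suffice for a randomized one.

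\section{Concluding remarks}\label{sec:concl}

This paper exhibits a composite term for which RPB is optimal among all deterministic methods, and for which a bundle method with randomly perturbed query points is nonetheless faster by a polynomial factor. Consequently, a resisting-oracle lower bound for a given feasible set or composite term need not extend to randomized methods. Moreover, no single quantity attached to $(h,M_f,\eps)$ can describe both complexities up to factors that are polylogarithmic in $Q$ and $n$.

Several questions remain open. First, the exponent $12/7$ is exact for the set \eqref{eq:K}, but we do not know the largest possible gap between $\Cdet(h)$ and $\Cran(h)$ over all $h$. Second, it would be interesting to obtain a separation for an explicit set, with a randomized method that runs in polynomial time. Third, RLB may query points outside $K$. This is within the oracle model of \cite{LM} for the finite-valued term \eqref{eq:h}, but we have not treated the indicator function of $K$ with an oracle that is available only on $K$. Fourth, we do not know whether randomization can help when $f$ ranges over all convex functions with a given Lipschitz constant for the gradient.

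\appendix

\section{Proofs of Lemmas~\ref{lem:tree}, \ref{lem:tri} and \ref{lem:cover}}\label{sec:app}

\noindent{\bf Proof of Lemma~\ref{lem:tree}.}
Attach to each edge an independent centered Gaussian vector with covariance $\Id/n$, and let $p_v$ be the sum of these vectors along the path from $o$ to $v$. For a segment of positive length, the normalized increment $(p_v-p_u)/\sqrt{|v|-|u|}$ is centered Gaussian with covariance $\Id/n$. Disjoint segments have independent increments. The number of segments is at most $(N+1)|V|\le n^{2N}$. Segments of length zero satisfy a) and are never heavy.

The expected norm of a normalized increment tends to $1$ as $n\to\infty$. By (F2), its norm lies outside $[0.9,1.1]$ with probability at most $2e^{-n/800}$. Since $n=tN$, statement a) fails with probability at most $2\exp(2N\log n-n/800)<1/2$.

For b), fix $n$ pairwise disjoint segments of positive length, and let $G$ be the $n\times n$ matrix whose columns are their normalized increments. Define
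\[
\chi(G):=\max\{\|P_EG\|_F:\dim E\le2N\},
\]
where $\|\cdot\|_F$ is the Frobenius norm. The function $\chi$ is $1$-Lipschitz for this norm, and it is at most $\sqrt{2N}$ times the operator norm of $G$. By (F3), $\E\chi(G)\le2\sqrt{2N}\le\Lambda\sqrt N/2$. If all $n$ segments are $E$-heavy for one subspace $E$ of dimension at most $2N$, then $\chi(G)^2>\kappa n=\Lambda^2N$. The entries of $G$ have variance $1/n$, so by (F2) this has probability at most $\exp(-n\Lambda^2N/8)$. There are at most $n^{2Nn}$ families of $n$ segments. Hence b) fails with probability at most $\exp(2Nn\log n-n\Lambda^2N/8)<1/2$, and some outcome satisfies both statements. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:tri}.}
We use the dyadic decomposition behind the Rademacher--Menshov inequality. Let $D_0:=P_{E_0}$ and $D_a:=P_{E_a}-P_{E_{a-1}}$ for $1\le a<k$. These are projectors onto mutually orthogonal subspaces. The vector to be estimated is
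\[
\sum_{0\le a<i\le k}D_a(p_{v_i}-p_{v_{i-1}}).
\]
Consider the integer intervals $S=\{r2^l,\dots,(r+1)2^l-1\}$ with $r\ge0$ and $l\ge1$, and let $S^-$ and $S^+$ be the left and right halves of $S$. Each pair $a<i$ in the sum lies in $S^-\times S^+$ for exactly one $S$, and this $S$ has $l\le\lceil\log_2(k+1)\rceil\le\Lambda$.

Fix an interval $S$ that occurs, and let $i_0=\max S^-$ and $i_1=\min\{\max S^+,k\}$. The pairs assigned to $S$ contribute
\[
\Big(\sum_{a\in S^-}D_a\Big)(p_{v_{i_1}}-p_{v_{i_0}}).
\]
The projector in parentheses has its range in $E_{i_0}$, and $(v_{i_0},v_{i_1})$ is $E_{i_0}$-light. So this contribution has squared norm at most $\kappa(|v_{i_1}|-|v_{i_0}|)$. For a fixed $l$, the contributions of different intervals are orthogonal, and the corresponding segments are disjoint. Their sum therefore has norm at most $\sqrt{\kappa(|v_k|-|v_0|)}$. Summing over $l$ proves the lemma. \qed

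\medskip
\noindent{\bf Proof of Lemma~\ref{lem:cover}.}
Write $z=\alpha+\beta$ with $\alpha\in r\,\aconv A$ and $\|\beta\|\le r'$, and let $k=\lceil r/s\rceil$. The vector $\alpha$ is the mean of a distribution on $rA\cup-rA$. The average of $k$ independent draws from this distribution has mean squared distance at most $r^2/k\le rs$ from $\alpha$. Hence one of at most $(2|A|)^k$ such averages, say $\hat\alpha$, satisfies $\|z-\hat\alpha\|^2\le2rs+2r'^2$.

Start from $\hat z=\hat\alpha$. As long as $|\inner{g_i}{z-\hat z}|>s/2$ for some $i$, add $\pm(s/2)g_i$ to $\hat z$, with the sign of that inner product. Each step lowers $\|z-\hat z\|^2$ by at least $s^2/4$, so at most $8r/s+8(r'/s)^2$ steps are made. Each step has $2m$ possible increments. Thus the final $\hat z$ belongs to a set that does not depend on $z$ and whose cardinality obeys the stated bound. The vectors $(\inner{g_i}{\hat z})_{i\le m}$, with $\hat z$ in this set, form the required net. \qed

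\end{document}
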